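# Coverage accuracy with an automatic bandwidth: a short proof by redrawing the local errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann (1993) bounded the coverage error of a one-sided confidence interval for a regression function whose bandwidth is selected from the same heteroscedastic data. We give a short, self-contained proof under his moment, smoothness and Cramér conditions, for Lipschitz kernels. We compare the selected bandwidth with the one obtained after redrawing the errors near the point of interest, and we need only a univariate Edgeworth expansion. If the integrated risk carries a smooth weight, the bound holds for every pilot bandwidth of the right order. With the sharp cut-off of the original criterion, it holds if the pilot bandwidth is sufficiently stable, for instance nonrandom. An example shows that consistency of the pilot, which is all the original statement requires, is then not enough.

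*Mathematics Subject Classification.* Primary 62G15; Secondary 62G08, 62G20.

*Key words and phrases.* Nonparametric regression, plug-in bandwidth, coverage error, coupling, Edgeworth expansion.

## 1. Introduction

The data are

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with fixed design points $x_1<\dots<x_n$ in $[0,1]$ and independent centred errors of variances $v_i=v(x_i)$. A confidence interval of level $1-\alpha$ is wanted for $m(x_0)$ at an inner point $x_0$.

For nonrandom bandwidths the coverage error of kernel intervals is well understood, see Hall (1992) [7] and Calonico, Cattaneo and Farrell (2018) [1]. Density estimators with plug-in bandwidths were treated by Hall and Kang (2001) [8] and Imai and Nishiyama (2022) [10]. Our subject is Theorem 4.2 of Neumann (1993) [12], cited below as [N]. A journal version appeared as [13], but our numbering and comments refer to the preprint only. The theorem concerns an undersmoothed interval, built from kernels of orders $r$ and $s$, with a bandwidth $\hat h$ of the type proposed by Härdle, Hall and Marron (1992) [9]. It bounds the coverage error by

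$$O\big(n^{-(s\wedge 2r)/(2r+1)}+n^{\delta-\Delta'}\big),\qquad \Delta'=\frac{r+1}{2r+1}\wedge\frac{s}{s+2r+1/2},\tag{1.1}$$

for every $\delta>0$. The second term is always the larger one.

The proof in [N] constructs an auxiliary risk criterion that does not involve the errors near $x_0$, and compares minimizers through second derivatives. It imports an expansion of the Studentized statistic based on the multivariate theory of Skovgaard (1981 and 1986) [15], [16], as well as a convergence rate for a cross-validated bandwidth.

We keep Neumann's idea of passing to a bandwidth independent of the local errors, but we obtain this bandwidth without a new criterion. We redraw the local errors and run the same selector again. The two results solve the same equation $nh^{2r+1}=\hat\Gamma(h)/\hat\Theta(h)$, whose right side hardly depends on $h$ or on the local errors, so they are close. For a fixed bandwidth, one linearization turns the coverage event into an inequality for a sum of independent real random variables. The only outside results in the proof are Whittle's moment inequalities and Esseen's smoothing inequality.

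The statement in [N] needs one correction. Its risk is integrated over an interval $[c,d]$, and the end points contribute a random term that is not accounted for. Proposition 4.2 shows that (1.1) can therefore fail for a consistent pilot bandwidth. Under the assumptions of Section 6.1, which include Lipschitz kernels, Theorem 4.1 gives a bound for all pilots of the right order. It gives the full rate (1.1) if the pilot is sufficiently stable, if the cut-off is smooth, or if $m^{(r)}$ vanishes near $c$ and $d$.

Several devices are borrowed. The $\tilde O$-notation and Lemma 6.1 are adapted from [N]. Replacing observations by independent copies is familiar from the inequality of Efron and Stein (1981) [4], and Zrnic and Jordan (2020) [18] use stability of a selection rule to justify subsequent inference. Expanding the square root in a Studentized sum goes back to Chung (1946) [3]. Our treatment of cross-validation is the usual optimality argument, as in Li (1987) [11].

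## 2. The data-driven bandwidth selector

Let $I_i$ be the set of points of $[0,1]$ whose nearest design point is $x_i$. Its length is $\ell_i\asymp1/n$. For a kernel $k$ write $k_h=h^{-1}k(\cdot/h)$. The weights of Gasser and Müller (1979) [6] for kernels $w$ and $\tilde w$ of orders $r$ and $s$ are

$$W(x,h)_i=\int_{I_i}w_h(x-z)\,dz,\qquad \tilde W(x,g)_i=\int_{I_i}\tilde w_g(x-z)\,dz,$$

with boundary kernels near 0 and 1. The pilot estimator is $\hat m_g=\sum_i\tilde W(\cdot,g)_iY_i$, and the bias operator is

$$B_h\psi(x)=\sum_iW(x,h)_i\psi(x_i)-\psi(x).$$

The residuals are $\hat\varepsilon_i=Y_i-\tilde m(x_i)$, and $\hat v_i=\hat\varepsilon_i^2$. Here $\tilde m$ is a Gasser–Müller estimator of order $r+s$ whose bandwidth $\hat f\in[1/n,1/2]$ minimizes the sum of squared leave-one-out prediction errors.

Let $\|\psi\|_\omega^2=\int\omega|\psi|^2$ for a weight $\omega$ supported by $[c,d]$. The choice in [N] is $\omega=1_{[c,d]}$. Put

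$$\widehat{IV}(h)=\sum_i\hat v_i\|W(\cdot,h)_i\|_\omega^2,\qquad \widehat{ISB}(h,g)=\|B_h\hat m_g\|_\omega^2-\sum_i\hat v_i\|B_h\tilde W(\cdot,g)_i\|_\omega^2 .$$

Given a data-dependent pilot bandwidth $\bar g$, the selector $\hat h$ is a measurable minimizer of $\hat M(h)=\widehat{IV}(h)+\widehat{ISB}(h,\bar g)$ over $(0,1/2]$. It is defined arbitrarily if no minimizer exists.

The relevant scales are

$$h_*=n^{-\frac1{2r+1}},\quad g_*=n^{-\frac1{s+2r+1/2}},\quad N=nh_*=h_*^{-2r},\quad \eta_n=n^{-\Delta'},\quad \tau_n=n^{-1/2}g_*^{1/2-r}.$$

Since $r,s\ge2$, we have $h_*=o(g_*)$ and

$$\frac{n^{1/5}}N\le\frac{\sqrt N}{n}=\frac1{nh_*^r}\le\eta_n,\qquad \frac1{ng_*^{2r+1/2}}=g_*^s\le\eta_n .\tag{2.1}$$

The assumptions of Section 6.1 are in force throughout, $n$ is large, and $C$ denotes a positive constant that may change at each occurrence.

## 3. Confidence intervals for $m(x_0)$

### 3.1. Construction

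The interval is based on the estimator

$$\sum_iW(x_0,h)_iY_i-B_h\hat m_h(x_0)=\sum_i\bar W_i(h)Y_i .$$

Let $u$ be the standard normal $(1-\alpha)$-quantile and $\lambda=(2u^2+1)/6$. With $\hat V_h=\sum\bar W_i^2\hat v_i$ and $\hat\rho_h=\hat V_h^{-3/2}\sum\bar W_i^3\hat\varepsilon_i^3$, set

$$\tilde I_h=\Big(\sum_i\bar W_i(h)Y_i-(u-\lambda\hat\rho_h)\hat V_h^{1/2},\ \infty\Big).\tag{3.1}$$

### 3.2. Reduction to a sum of independent terms

**Definition 3.1.** An event holds *with high probability* (w.h.p.) if its probability is $1-O(1/n)$. We write $X=\tilde O(Z)$ if, for each $\delta>0$, $|X|\le n^\delta Z$ w.h.p. Such a bound is *uniform* in a parameter if one event serves for all its values. Random values may then be inserted.

Let $H$ be a nonrandom interval whose end points are of exact order $h_*$. For $h\in H$ the weights $\bar W_i(h)$ sum to one and vanish unless $|x_i-x_0|\le3h$. Both $\bar W_i$ and $h\partial_h\bar W_i$ are $O(1/N)$. Hence $\sigma_h^2=\sum\bar W_i^2v_i\asymp1/N$, and the $O(N)$ nonzero coefficients $a_i=\bar W_i/\sigma_h$ satisfy

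$$\sum_ia_i^2v_i=1,\qquad |a_i|+|h\partial_ha_i|\le CN^{-1/2}.\tag{3.2}$$

Define

$$D_h=\sum_ia_i^2(\varepsilon_i^2-v_i),\qquad\rho_h=\sum_ia_i^3E\varepsilon_i^3,\qquad X_h=\sum_ia_i\varepsilon_i-\frac u2D_h+\lambda\rho_h-u .$$

**Lemma 3.1.** *Uniformly in $h,h'\in H$,*

(i) *$m(x_0)\in\tilde I_h$ if and only if $X_h+R_h<0$, where $R_h=\tilde O(\eta_n)$;*

(ii) $X_h-X_{h'}=\tilde O(|h-h'|/h_*+\eta_n)$.

*Proof.* The bias of $\sum\bar W_iY_i$ equals $-B_h(E\hat m_h-m)(x_0)$. Near $x_0$, the function $E\hat m_h-m$ is within $O(1/n)$ of $\tilde w_h*m-m$, whose $r$-th derivative is $O(h^s)$. By Lemma 6.3 the bias is $O(h^{r+s}+1/n)$. After division by $\sigma_h$ it is $O(\eta_n)$, by (2.1).

Lemmas 6.1 and 6.2 give $D_h=\tilde O(N^{-1/2})$ and $\hat V_h/\sigma_h^2=1+D_h+\tilde O(n^{1/5}/N)$. Together with the Cauchy–Schwarz inequality they also give

$$\sum_ia_i^3\hat\varepsilon_i^3=\sum_ia_i^3\varepsilon_i^3+\tilde O\Big(N^{-3/2}\sum_{a_i\ne0}|\hat\varepsilon_i-\varepsilon_i|\Big)=\rho_h+\tilde O(n^{1/10}/N).$$

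Since $\rho_h=O(N^{-1/2})$, it follows that

$$(u-\lambda\hat\rho_h)\hat V_h^{1/2}/\sigma_h=u+uD_h/2-\lambda\rho_h+\tilde O(\eta_n).$$

This proves (i). Part (ii) follows from (3.2) and Lemma 6.1. □

## 4. Coverage accuracy

### 4.1. Nonrandom and decoupled bandwidths

**Proposition 4.1.** *Uniformly in nonrandom $h\in H$ and $t\in\mathbb R$,*

$$P(X_h<t)=1-\alpha+O(|t|+1/N).$$

*Proof.* Write $\rho=\rho_h$ and $X_h=\sum\xi_j+\lambda\rho-u$, with the independent centred terms $\xi_j=a_j\varepsilon_j-\frac u2a_j^2(\varepsilon_j^2-v_j)$. By (3.2),

$$\sum E\xi_j^2=1-u\rho+O(1/N),\qquad\sum E\xi_j^3=\rho+O(1/N),\qquad\sum E\xi_j^4=O(1/N).$$

Let $\chi$ be the characteristic function of $\sum\xi_j$. For $|z|\le\log n$, Taylor expansion of $\log\chi$ gives

$$\chi(z)=\chi_0(z)+O\big(e^{-z^2/2}(z^2+z^6)/N\big),\qquad\chi_0(z)=e^{-z^2/2}\Big(1+\frac{u\rho z^2}2-\frac{\mathrm i\rho z^3}6\Big).$$

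Here $\chi_0$ is the Fourier–Stieltjes transform of

$$F(t)=\Phi(t)+\rho\Big(\frac{ut}2-\frac{t^2-1}6\Big)\phi(t),$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density.

For $a_j\neq0$, the moment bounds and Cramér's condition give $|Ee^{\mathrm iz\varepsilon_j}|\le1-(z^2\wedge1)/C$ for all $z$. Consequently

$$|Ee^{\mathrm iz\xi_j}|\le|Ee^{\mathrm iza_j\varepsilon_j}|+C|z|a_j^2\le\exp\big\{a_j^2\big(C|z|-(z^2\wedge N)/C\big)\big\}.$$

As $\sum a_j^2\asymp1$, we get $|\chi(z)|\le\exp(-(\log n)^2/C)$ for $\log n\le|z|\le T$, where $T$ is a small fixed multiple of $N$. Esseen's inequality (Feller (1971) [5], Section XVI.3, Lemma 2) states that

$$\sup_t\Big|P\Big(\sum\xi_j\le t\Big)-F(t)\Big|\le\frac1\pi\int_{-T}^T\frac{|\chi(z)-\chi_0(z)|}{|z|}\,dz+\frac{24\sup|dF/dt|}{\pi T}.$$

The right side is $O(1/N)$. Finally, $F$ has a bounded derivative, and the choice of $\lambda$ makes $F(u-\lambda\rho)=\Phi(u)+O(\rho^2)$. □

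Call a random bandwidth $h'$ *decoupled* if it lies w.h.p. in some interval $H$ as above and is independent of the family of errors $\varepsilon_i$ for which $\bar W_i(\cdot)$ does not vanish identically on $H$.

**Corollary 4.1.** *Let $h'$ be decoupled. Let $h$ be any random bandwidth with $|h-h'|/h_*=\tilde O(t_n)$, where $0\le t_n\le n^{-\gamma}$ for some $\gamma>0$. Then, for every $\delta>0$,*

$$P(m(x_0)\in\tilde I_h)=1-\alpha+O\big(n^\delta(\eta_n+t_n)\big).$$

*Proof.* Put $t=n^\delta(\eta_n+t_n)$ and apply Lemma 3.1 on a slightly enlarged $H$. Up to events of probability $O(1/n)$,

$$\{X_{h'}<-t\}\subset\{m(x_0)\in\tilde I_h\}\subset\{X_{h'}<t\}.$$

Condition on $h'$ and use Proposition 4.1. □

### 4.2. The effect of the bandwidth choice

For a constant $K$ put

$$H=[h_*/K,Kh_*],\qquad J=\{i:|x_i-x_0|\le3Kh_*\}.$$

Obtain $\varepsilon'$ from $\varepsilon$ by replacing the errors with $i\in J$ by independent copies. Let $\bar g'$ and $\hat h'$ be computed from the data $m(x_i)+\varepsilon_i'$. Then $\hat h'$ has the law of $\hat h$ and is independent of $(\varepsilon_i)_{i\in J}$.

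**Lemma 4.1.** *For large $K$, $\hat h\in H$ w.h.p., and*

$$\frac{|\hat h-\hat h'|}{h_*}=\tilde O\Big(\eta_n+\tau_n\frac{|\bar g-\bar g'|}{g_*}\Big).$$

*The second term can be omitted under the condition*

**(a)** *$\omega\in C^{r+s}(\mathbb R)$, or $m^{(r)}$ vanishes in neighbourhoods of $c$ and $d$.*

The proof is in Section 6.3. Since $\hat h'$ is decoupled, Corollary 4.1 applies to the pair $(\hat h,\hat h')$. It also applies, with $t_n=0$, to any decoupled bandwidth by itself. This proves the main result.

**Theorem 4.1.** *Assume $(A_G)$, $(A_U)$, $(A_{BW})$ and $(A_E)$, and let $\delta>0$. Let $\theta_n\in[0,1]$ be numbers with $|\bar g-\bar g'|/g_*=\tilde O(\theta_n)$; the choice $\theta_n=1$ is always possible. Then*

$$P(m(x_0)\in\tilde I_{\hat h})=1-\alpha+O\big(n^\delta(n^{-\Delta'}+\tau_n\theta_n)\big).\tag{4.1}$$

*Suppose further that* (a) *holds, or that*

**(b)** $|\bar g-\bar g'|/g_*=\tilde O(n^{-\Delta'}/\tau_n)$.

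*Then, for every decoupled bandwidth $\tilde h$,*

$$P(m(x_0)\in\tilde I_{\hat h})=P(m(x_0)\in\tilde I_{\tilde h})+O(n^{\delta-\Delta'})=1-\alpha+O(n^{\delta-\Delta'}).\tag{4.2}$$

The auxiliary bandwidth defined after (4.6) in [N] is decoupled by construction. Thus (4.2) contains both assertions of Theorem 4.2 there.

Condition (b) holds if $\bar g$ is nonrandom or ignores the observations in $J$. It also holds if $\bar g/g_n-1=\tilde O(n^{-\Delta'}/\tau_n)$ for some nonrandom $g_n$. For $r=s=2$ this asks only for the rate $n^{-1/26}$. Some condition of this kind is necessary.

**Proposition 4.2.** *Let $r=s=2$, so that $\Delta'=8/26$. Take $w\ge0$, $\omega=1_{[c,d]}$ with $c<1/2<d$, $x_i=(i-1/2)/n$, $m(x)=e^x$ and standard normal errors. For every nonrandom $g_1\asymp g_*$ there is a data-dependent pilot with $|\bar g/g_1-1|\le1/\log n$ such that, for large $n$,*

$$P(m(x_0)\in\tilde I_{\hat h})\le1-\alpha-\frac{n^{-7/26}}{C\log n}.$$

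If $g_1$ is the value $g_{opt}$ given in Lemma 2.1(ii) of [N], this pilot is consistent, and (1.1) fails. Since $\tau_n=n^{-7/26}$ here, the example also attains (4.1) up to the factor $n^\delta$.

## 5. Discussion

1) The term $\tau_n$ comes from integrating $\int_c^dm^{(r)}\hat m_g^{(r)}$ by parts. This leaves the values of $\hat m_g^{(r-1)}$ at $c$ and $d$, whose standard deviation has order $\tau_n$. Formula (6.2) of [N] omits this contribution. For a related boundary difficulty in density estimation see Cheng (1997) [2]. The term involves only errors far from $x_0$, so it cancels in $\hat h-\hat h'$ when the pilot does not move.

2) The proof needs Cramér's condition only for $\varepsilon_i$, rather than for $(\varepsilon_i,\varepsilon_i^2,\varepsilon_i^3)$. It needs no convergence rate for $\hat f$ and no discretization bound finer than $O(1/n)$.

3) We have corrected three evident misprints in [N]. The quantile in (3.1) is printed there as $(1+\lambda\hat\rho_h)u$, whereas inversion of its Proposition 4.1(ii) gives $u-\lambda\hat\rho_h$. The skewness estimate is printed with $\hat v_i^3$ for $\hat\varepsilon_i^3$. The probability in the condition on $\bar g$ is printed as $O(n^{-1})$ for $1-O(n^{-1})$.

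4) We have also made some conventions explicit. Although [N] lists $w$ only as continuous on $[-1,1]$, its Lemma 6.2 and its differentiations rely on kernel regularity of the kind stated in $(A_G)$. We take $x_0$ strictly inside $[c,d]$, and we specify the form of cross-validation and the search ranges. The companion result on explicit bias correction, Theorem 4.1 of [N], is not treated here.

## 6. Appendix

### 6.1. Assumptions

1) General assumptions $(A_G)$
   - $\int_0^{x_i}p=(i-1/2)/n$ for a positive continuous density $p$ on $[0,1]$.
   - The kernels $w$, $\tilde w$ and that of $\tilde m$ have orders $r\ge2$, $s\ge2$ and $r+s$. They are Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$. Also $\tilde w\in C^r(\mathbb R)$.
   - Boundary kernels are used within one bandwidth of 0 and 1. They are uniformly bounded, vanish outside $[-1,1]$ and satisfy the same moment conditions. In the $L^1$ norm they are Lipschitz functions of the rescaled distance to the boundary.

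2) Moments $(A_U)$
   - $\sup_{n,i}E|\varepsilon_i|^q<\infty$ for every $q>0$.

3) Bandwidth choice $(A_{BW})$
   - $m\in C^{2r+s}[0,1]$, and $v$ is continuous and positive on $[0,1]$.
   - $0<c<x_0<d<1$, and $\omega=\omega_01_{[c,d]}$ with $\omega_0\in C^{r+s}(\mathbb R)$ positive on $(c,d)$.
   - $\|m^{(r)}\|_\omega>0$, and $\|w_h*m-m\|_\omega>0$ for $0<h\le1/2$, using boundary kernels where needed.
   - $g_*/C\le\bar g\le Cg_*$ w.h.p.

4) Cramér's condition $(A_E)$
   - For every $b>0$, $\sup_{|z|\ge b}|Ee^{\mathrm iz\varepsilon_i}|$ is bounded away from one, uniformly over $n$ and over $x_i$ in a fixed neighbourhood of $x_0$.

### 6.2. Technical lemmas

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_n$ be independent and centred, with each moment uniformly bounded. Let the nonrandom vectors $b_\vartheta$ and matrices $A_\vartheta$ be indexed by a bounded subset of $\mathbb R^k$, with Lipschitz constants $O(n^C)$. Then $\max|\xi_i|=\tilde O(1)$ and, uniformly in $\vartheta$,*

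$$b_\vartheta^T\xi=\tilde O(|b_\vartheta|+n^{-2}),\qquad\xi^TA_\vartheta\xi-E\xi^TA_\vartheta\xi=\tilde O(\|A_\vartheta\|_F+n^{-2}).$$

*Proof.* By Whittle (1960) [17], for $q\ge2$ the $L^q$ norms of the two left sides are at most $C_q|b_\vartheta|\max\|\xi_i\|_q$ and $C_q\|A_\vartheta\|_F\max\|\xi_i\|_{2q}^2$. Markov's inequality with large $q$ and a union bound prove the claims for the maximum and on any grid of polynomial size. On $\{\max|\xi_i|\le n\}$, moving to the nearest point of a fine enough grid changes both sides by $O(n^{-2})$. □

All families used in this paper are built from integrals of bounded kernels over cells, with bandwidths at least $1/n$. They therefore satisfy the Lipschitz condition.

**Lemma 6.2.** *We have $\max|\hat\varepsilon_i|=\tilde O(1)$ and $|\hat\varepsilon-\varepsilon|^2=\tilde O(n^{1/5})$. For vectors $b_\vartheta$ as in Lemma 6.1 with bounded entries, uniformly in $\vartheta$,*

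$$\sum_ib_{\vartheta,i}(\hat\varepsilon_i^2-\varepsilon_i^2)=\tilde O(n^{1/5}).$$

*Proof.* Let $S$ be the smoothing matrix of $\tilde m$ at bandwidth $f$, and $L$ its leave-one-out version. Both have row sums one and entries $O(1/(nf))$ that vanish for $|i-j|>Cnf$. So their operator norms are bounded, their squared Frobenius norms are $\asymp1/f$, and $\max|\hat\varepsilon_i|\le C\max|Y_i|$. Moreover $L_{ii}=0$, and each row of $S-L$ has at most three nonzero entries.

With $\beta=(L-I)EY$, Lemma 6.1 gives, uniformly in $f$,

$$|Y-LY|^2-|\varepsilon|^2=|\beta|^2+\varepsilon^T(L^TL-2L)\varepsilon-2\beta^T(I-L)\varepsilon=R(f)+\tilde O\big(\sqrt{R(f)}\big),$$

where $R(f)=|\beta|^2+\sum L_{ij}^2v_j\asymp|\beta|^2+1/f$. Since $\beta_i=O(f^2+1/n)$, we have $R(n^{-1/5})=O(n^{1/5})$. The minimizing property of $\hat f$ now yields $R(\hat f)=\tilde O(n^{1/5})$.

Put $\bar\beta=(S-I)EY$ and $e=\bar\beta+S\varepsilon$. Then $|\bar\beta|^2\le2|\beta|^2+Cn(nf)^{-2}\le CR(f)$, and $\sum|S_{ii}|\le C/f$. By Lemma 6.1, both $|e|^2$ and $\sum b_{\vartheta,i}\varepsilon_ie_i$ are $\tilde O(R(f))$, uniformly in $(f,\vartheta)$. At $f=\hat f$ we have $\hat\varepsilon=\varepsilon-e$, and the claims follow. □

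**Lemma 6.3.** *There are finite signed measures $\mu_0,\mu_1$ on $[-1,1]$, of total masses $\kappa\ne0$ and $r\kappa$, such that for $h<x<1-h$ and $j=0,1$,*

$$(h\partial_h)^jB_h\psi(x)=h^r\int\psi^{(r)}(x-ht)\,\mu_j(dt)+O\big(n^{-1}\sup|\psi^{(1)}|\big).$$

*Here $\psi\in C^r$ may be vector-valued, and the supremum is taken within distance $h+C/n$ of $x$.*

*Proof.* Let $w^\bullet(t)=-\frac d{dt}(tw(t))$. This function is bounded, $h\partial_hw_h=w^\bullet_h$, and $\int t^kw^\bullet=k\int t^kw$. Replacing $\psi(x_i)$ by $\psi(z)$ for $z\in I_i$ causes the stated error. It leaves $w_h*\psi-\psi$ for $j=0$ and $w_h^\bullet*\psi$ for $j=1$. Taylor's formula with integral remainder gives the result, with $\kappa=(-1)^r\int t^rw/r!$. □

### 6.3. Proofs

*Proof of Lemma 4.1.* All bounds below are uniform over $g$ in the range of $\bar g$ given by $(A_{BW})$. Write $\tilde W_i=\tilde W(\cdot,g)_i$ and

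$$Z_g=\sum_i\varepsilon_i\tilde W_i,\qquad\hat m_g=m+\beta_g+Z_g,\qquad\Psi_g=(\hat\varepsilon_i\tilde W_i)_{i\le n}.$$

Then $\widehat{ISB}=\|B_h\hat m_g\|_\omega^2-\|B_h\Psi_g\|_\omega^2$.

Fix a compact neighbourhood of $[c,d]$ in $(0,1)$. On it, for $j\le r$, we have $\tilde W_i^{(j)}=O(n^{-1}g^{-j-1})$, and $\tilde W_i$ vanishes at distances above $Cg$ from $x_i$. Hence $\sum_i(\tilde W_i^{(j)})^2=O(g^{s-1/2})$ by (2.1). With Lemmas 6.1 and 6.2 we obtain

$$\beta_g^{(j)}=O(g^s+n^{-1}g^{-j})=O(g^s),\qquad|Z_g^{(j)}|+|\Psi_g^{(j)}|=\tilde O(g^{s/2-1/4}).\tag{6.1}$$

For $j=0$ this holds on all of $[0,1]$.

*Step 1: the order of $\hat h$.* The statements of this step hold w.h.p. Let $h_1>0$ be a small constant. For $h\le h_1$, Lemma 6.3 and (6.1) give on $[c,d]$

$$B_h\hat m_g=h^r\big(\kappa m^{(r)}+O(h)+o(1)\big)+O(1/n),\qquad|B_h\Psi_g|=o(h^r+1/n).$$

Thus $h^{2r}/C-Cn^{-2}\le\widehat{ISB}\le C(h^{2r}+n^{-2})$. For $h_1\le h\le1/2$ we have $\widehat{ISB}=\|w_h*m-m\|_\omega^2+o(1)\ge1/C$, by $(A_{BW})$ and compactness.

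Next let $h\le h_1$ and let $x_i$ lie in the middle third of $[c,d]$. The function $W(\cdot,h)_i$ has integral $\ell_i$ and lives on an interval of length $\ell_i+2h$. By the Cauchy–Schwarz inequality, $\|W(\cdot,h)_i\|_\omega^2\ge1/(Cn(1+nh))$. Also $\|W(\cdot,h_*)_i\|_\omega^2\le C/(nN)$ for all $i$. By Lemmas 6.1 and 6.2, the averages of $\hat v_i$ over the middle third and over all $i$ lie between positive constants. Altogether,

$$\hat M(h)\ge\frac1C\Big(h^{2r}+\frac1{1+nh}\Big)-\frac C{n^2}\quad(0<h\le1/2),\qquad\hat M(h_*)\le Ch_*^{2r}.$$

So $\hat h$ is an inner point of $H$ if $K$ is large. With $m$ and $v$ in place of their estimates, the same argument shows that the MISE-optimal bandwidth $h_0$ of [N] has exact order $h_*$.

*Step 2: the equation for $\hat h$.* The criterion is continuously differentiable on $H$. Its derivative vanishes at $\hat h$, that is,

$$n\hat h^{2r+1}\hat\Theta(\hat h,\bar g)=\hat\Gamma(\hat h),\qquad\hat\Gamma=-nh^2\partial_h\widehat{IV},\quad\hat\Theta=h^{1-2r}\partial_h\widehat{ISB}.\tag{6.2}$$

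We approximate $\hat\Gamma$ and $\hat\Theta$ uniformly on $H$.

Write $\hat\Gamma=\sum\gamma_i(h)\hat v_i$. We have $h\partial_hW(x,h)_i=\int_{I_i}w_h^\bullet(x-z)\,dz$, and $W(x,h)_i=\ell_iw_h(x-z)+O(N^{-2})$ for $z\in I_i$. Therefore

$$\gamma_i(h)=-2n\ell_i\int_{I_i}\int\omega(z+ht)w(t)w^\bullet(t)\,dt\,dz+O\Big(\frac1{nN}\Big).$$

Since $\omega$ has bounded variation, $\int|\omega(z+y)-\omega(z)|\,dz\le C|y|$. Using also Lemma 6.2, we get

$$\gamma_i=O(1/n),\qquad\sum_i|\gamma_i(h)-\gamma_i(h')|\le C(|h-h'|+1/N),\qquad\hat\Gamma=\sum_i\gamma_i\varepsilon_i^2+\tilde O(\eta_n).\tag{6.3}$$

For $\hat\Theta$, put $\nu=\mu_0\otimes\mu_1+\mu_1\otimes\mu_0$ and introduce the symmetric bilinear form

$$\langle\psi_1,\psi_2\rangle_h=\iint\omega(x)\,\psi_1^{(r)}(x-ht_1)\,\psi_2^{(r)}(x-ht_2)\,dx\,\nu(dt_1,dt_2).$$

Lemma 6.3, applied to $\hat m_g$ and $\Psi_g$, and (6.1) show that w.h.p.

$$\begin{aligned}\hat\Theta&=\langle\hat m_g,\hat m_g\rangle_h-\sum_i\hat v_i\langle\tilde W_i,\tilde W_i\rangle_h+O\big(1/(nh^r)\big)\\&=\langle m,m+2Z_g\rangle_h+\sum_{i\ne j}\langle\tilde W_i,\tilde W_j\rangle_h\varepsilon_i\varepsilon_j+\sum_i\langle\tilde W_i,\tilde W_i\rangle_h(\varepsilon_i^2-\hat v_i)+O(\eta_n).\end{aligned}$$

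The matrix $(\langle\tilde W_i,\tilde W_j\rangle_h)$ has $O(n^2g)$ nonzero entries, each $O(n^{-2}g^{-2r-1})=O(1/n)$. Its Frobenius norm is therefore $O(n^{-1}g^{-2r-1/2})=O(\eta_n)$. Lemmas 6.1 and 6.2 bound the two sums, leaving

$$\hat\Theta(h,g)=\langle m,m+2Z_g\rangle_h+\tilde O(\eta_n).\tag{6.4}$$

In particular, w.h.p., $\hat\Theta=2r\kappa^2\|m^{(r)}\|_\omega^2+o(1)$ lies between positive constants.

*Step 3: comparison of the two samples.* A prime marks quantities computed from $\varepsilon'$. By (6.3) and Lemma 6.1, uniformly in $h,h'\in H$,

$$\begin{aligned}\hat\Gamma(h)-\hat\Gamma'(h')&=\sum_i(\gamma_i(h)-\gamma_i(h'))\varepsilon_i^2+\sum_{i\in J}\gamma_i(h')(\varepsilon_i^2-\varepsilon_i'^2)+\tilde O(\eta_n)\\&=\tilde O(|h-h'|+\eta_n).\end{aligned}\tag{6.5}$$

To treat $\hat\Theta$, write $\langle m,\psi\rangle_h=\int G_h\psi^{(r)}$ with

$$G_h(y)=\int\omega(y+ht_2)\,m^{(r)}\big(y+h(t_2-t_1)\big)\,\nu(dt_1,dt_2).$$

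These functions have uniformly bounded variation, and $\int|G_h-G_{h'}|\le C|h-h'|$. So (6.1) and (6.4) give

$$\hat\Theta(h,g)-\hat\Theta'(h',g')=2\langle m,Z_g-Z'_{g'}\rangle_h+\tilde O(|h-h'|+\eta_n).\tag{6.6}$$

With $q_i(g)=\langle m,\tilde W(\cdot,g)_i\rangle_h$,

$$\langle m,Z_g-Z'_{g'}\rangle_h=\sum_{i\in J}q_i(g)(\varepsilon_i-\varepsilon_i')+\sum_i\big(q_i(g)-q_i(g')\big)\varepsilon_i'.\tag{6.7}$$

At distances above $h$ from $\{c,d\}$, the function $G_h$ has $r+s$ bounded derivatives. Suppose $x_i$ is farther than $Cg_*$ from $\{c,d\}$, as is the case for $i\in J$. Then $r$ integrations by parts give

$$q_i(g)=(-1)^r\int_{I_i}\int G_h^{(r)}(z+gt)\tilde w(t)\,dt\,dz=(-1)^r\int_{I_i}G_h^{(r)}+O(g_*^s/n).$$

The main term is $O(1/n)$ and does not depend on $g$. Under (a), $G_h$ is smooth everywhere and this formula holds for all $i$. Otherwise $O(ng_*)$ indices remain. For these, $q_i(g)=-\int\tilde W_i^{(r-1)}\,dG_h$, and so

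$$|q_i(g)-q_i(g')|\le Cn^{-1}g_*^{-r}\,|g-g'|/g_* .$$

By Lemma 6.1, (6.7) is uniformly $\tilde O(\eta_n+\tau_n|g-g'|/g_*)$, and the second term is absent under (a).

Finally, solve (6.2) for $nh^{2r+1}$ in both samples and subtract. By (6.5) and (6.6),

$$\frac{|\hat h-\hat h'|}{h_*}\le Cn\big|\hat h^{2r+1}-\hat h'^{\,2r+1}\big|=\tilde O\Big(|\hat h-\hat h'|+\eta_n+\tau_n\frac{|\bar g-\bar g'|}{g_*}\Big).$$

Since $n^\delta h_*\to0$ for small $\delta$, the first term on the right is absorbed by the left side. □

*Proof of Proposition 4.2.* The assumptions hold; in particular, $w_h*m>m$ near $1/2$ by convexity. Put $g_2=(1+1/\log n)g_1$, and let $\hat h_j$ be selected with the pilot $g_j$. Let $\bar g$ be whichever of $g_1,g_2$ gives the interval with the larger left end point. Then $\tilde I_{\hat h}=\tilde I_{\hat h_1}\cap\tilde I_{\hat h_2}$. Here $\eta_n=n^{-8/26}$ and $\tau_n=n^{-7/26}$.

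We use the following fact twice. If $k\ne0$ is Lipschitz with compact support and $b>0$, then, for $t$ in a compact subset of $(0,\infty)$,

$$\|t^bk(t\,\cdot)-k\|_2\ge|t-1|/C.\tag{6.8}$$

Indeed, the left side is continuous and vanishes only at $t=1$, where the $L^2$-derivative $bk(y)+yk^{(1)}(y)$ is nonzero.

Let $Z=Z_{g_1}-Z_{g_2}$. Relations (6.5) and (6.6) also hold when both terms are computed from the same sample. Together with (6.2) they give

$$|\langle m,Z\rangle_{\hat h_1}|\le C|\hat h_1-\hat h_2|/h_*+\tilde O(\eta_n).$$

Replacing $G_{\hat h_1}$ by $G_0=4\kappa^2e^x1_{[c,d]}$ costs $\tilde O(h_*g_*^{3/4})=\tilde O(\eta_n)$, by (6.1). Integrating by parts twice, and using $Z=\tilde O((ng_*)^{-1/2})=\tilde O(\eta_n)$, we find

$$\langle m,Z\rangle_{\hat h_1}=4\kappa^2\big(e^dZ^{(1)}(d)-e^cZ^{(1)}(c)\big)+\tilde O(\eta_n).$$

The variables $Z^{(1)}(c)$ and $Z^{(1)}(d)$ are independent, centred and normal. Apply (6.8) with $k=\tilde w^{(1)}$ and $b=2$. Their standard deviations are at least $\tau_n/(C\log n)$, since the discretization error is only $O(\tau_n/(ng_*))$. Hence

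$$P\big(|\hat h_1-\hat h_2|/h_*\ge\tau_n/(C\log n)\big)\ge1/2.\tag{6.9}$$

The redrawn pair $(\hat h_1',\hat h_2')$ has the same law, so it also satisfies (6.9).

Now $\rho_h=0$ and $N^{-1/2}\le\eta_n$. Lemmas 3.1 and 4.1, with nonrandom pilots, show that $\tilde I_{\hat h_j}$ covers $m(x_0)$ exactly when $S_j<u+\tilde O(\eta_n)$, where $S_j=\sum a_i(\hat h_j')\varepsilon_i$. Given $\hat h_1',\hat h_2'\in H$, the pair $(S_1,S_2)$ is normal with standard marginals and correlation $\varrho=1-\zeta^2/2$, where $\zeta=|a(\hat h_1')-a(\hat h_2')|$.

With $k=w+\tilde w-w*\tilde w$ we have $\bar W_i(h)=n^{-1}k_h(x_0-x_i)+O(N^{-2})$. So (6.8) with $b=1/2$ gives

$$\zeta\ge\frac{|\hat h_1'-\hat h_2'|}{Ch_*}-\frac CN .$$

By the formula of Plackett (1954) [14], conditionally on the redrawn bandwidths,

$$\Phi(u)-P(S_1<u,\,S_2<u)=\frac1{2\pi}\int_\varrho^1\frac{e^{-u^2/(1+t)}}{\sqrt{1-t^2}}\,dt\ge\frac\zeta C.$$

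Taking expectations and using (6.9), both intervals cover with probability at most $1-\alpha-\tau_n/(C\log n)+O(n^\delta\eta_n)$. Any $\delta<1/26$ gives the claim. □
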